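# Follow-the-Perturbed-Leader with Arm-Dependent Learning Rates: Optimal Best-of-Both-Worlds Regret for Every Tail Index Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Honda, Ito and Oh (2024) proved that Follow-the-Perturbed-Leader (FTPL) has $O(\sqrt{KT})$ regret in adversarial $K$-armed bandits for Fréchet-type perturbations of index $\alpha>1$ that satisfy five regularity assumptions. Their stochastic bound is logarithmic only for $\alpha=2$. For other indices, the best known guarantee is $O(K\log T/\Delta_{\min})$, for Pareto perturbations. We give closed-form arm-dependent learning rates with which FTPL has regret $O(\sqrt{KT})$ in adversarial bandits and $O(\sum_{i\ne i^*}\log T/\Delta_i+K/\Delta_{\min})$ in stochastic bandits with a unique optimal arm. This holds for every $\alpha>1$, needs only two of the five assumptions, and allows slowly varying factors in the tail. We also prove that arm dependence is necessary. For power tails with $\alpha\ne2$, FTPL with geometric resampling and any shared learning rate, however adaptive, misses the optimal coefficient of $\log T$ by a power of $K$.

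## 1 Introduction

In a multi-armed bandit, a learner chooses one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. Its regret is its expected total loss minus that of the best fixed arm.

Two models of the losses are standard. Against an adversary, the minimax regret is of order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009). For i.i.d. losses with optimal arm $i^*$ and gaps $\Delta_i$, the optimal order is $H\log T$, where $H=\sum_{i\ne i^*}1/\Delta_i$ (Lai and Robbins, 1985). A Best-of-Both-Worlds (BOBW) policy attains both without knowing the model. The main example is Tsallis-INF (Zimmert and Seldin, 2021), a Follow-the-Regularized-Leader (FTRL) policy that solves an optimization problem in every round.

FTPL replaces this optimization by random perturbations. Kim and Tewari (2019) conjectured that minimax optimality requires Fréchet-type tails, and Honda et al. (2023) proved BOBW for the Fréchet distribution of shape 2. Lee et al. (2024) defined classes $\mathfrak D_\alpha$ of Fréchet-type distributions by five assumptions and proved the adversarial bound for every $\alpha>1$. Their stochastic bound has leading term $H\log T$ for $\alpha=2$. It grows as $T^{1-\alpha/2}$ for $\alpha<2$ and as $T^{(\alpha-2)/(2\alpha-2)}$ for $\alpha>2$. Extensions to two-sided perturbations (Lee et al., 2025) and to matroids (Chen and Honda, 2026) also use index 2 for logarithmic regret.

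Lee et al. (2024) asked whether other indices can achieve BOBW and suggested arm-dependent learning rates. They noted an obstacle: for Tsallis entropies with parameter other than $1/2$, the arm-dependent rates of Jin et al. (2023) lose a factor $\sqrt{\log T}$ against an adversary. Lee et al. (2026) answered the question for Pareto perturbations using a shared adaptive rate. Their coefficient of $\log T$ is $K/\Delta_{\min}$, which can exceed $H$ by a factor of order $K$.

**Contribution.** We obtain both optimal orders for every $\alpha>1$, on a class $\mathfrak P$ that strictly contains all these $\mathfrak D_\alpha$. We then show that a shared learning rate cannot give the coefficient $H$ when $\alpha\neq2$. Every row of the following table has adversarial regret $O(\sqrt{KT})$.

| Reference | Perturbations | Leading stochastic term |
|---|---|---|
| Honda et al. (2023) | Fréchet, $\alpha=2$ | $H\log T$ |
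| Lee et al. (2024) | $\mathfrak D_2$ | $H\log T$ |
| Lee et al. (2024) | $\mathfrak D_\alpha$, $\alpha>1$, $\alpha\ne2$ | a power of $T$ |
| Lee et al. (2026) | Pareto, $\alpha>1$ | $(K/\Delta_{\min})\log T$ |
| This paper | $\mathfrak P\supsetneq\bigcup_{\alpha>1}\mathfrak D_\alpha$ | $H\log T$ |

Our learning rates build on three earlier ideas: arm-dependent rates (Jin et al., 2023), matching stability with penalty (Ito et al., 2024; Lee et al., 2026), and treating one candidate arm separately (Dann et al., 2023). The new steps are a rule that combines them for FTPL and a stability analysis for perturbations of unequal scales.

## 2 Preliminaries

### 2.1 Problem formulation

Let $K\ge2$. In round $t$ the environment chooses $\ell_t\in[0,1]^K$, possibly depending on the past. The learner plays $I_t$ and observes $\ell_{t,I_t}$. The pseudo-regret and the expected play counts are
$$
\mathcal R(T)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}),\qquad N_i=\mathbb E\sum_{t=1}^T\mathbf 1[I_t=i].
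$$
We write $\mathbb E_t$ for expectation given the history before round $t$.

As in Zimmert and Seldin (2021), the environment satisfies a *self-bounding constraint* if there are an arm $i^*$, numbers $\Delta_i\in(0,1]$ for $i\ne i^*$, and $C\ge0$ such that
$$
\mathcal R(T)\ge\sum_{i\ne i^*}\Delta_iN_i-C. \tag{1}
$$
Stochastic bandits with a unique optimal arm satisfy (1) with $C=0$. Positive $C$ allows for adversarial corruption. Put $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

### 2.2 Follow-the-Perturbed-Leader policy

We describe learning rates $\eta_{t,i}$ by the *scales* $b_{t,i}=1/\eta_{t,i}$, which are determined by the history before round $t$. FTPL draws $r_{t,1},\dots,r_{t,K}$ independently from a distribution $\mathcal D$ and plays
$$
I_t=\arg\min_i\{\hat L_{t,i}-b_{t,i}r_{t,i}\},\qquad \hat L_t=\sum_{s<t}\hat\ell_s. \tag{2}
$$
The learning rate is *shared* if $b_{t,i}$ does not depend on $i$. Arm $i$ is played with probability $w_{t,i}=\phi_i(\hat L_t,b_t)$, where
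$$
\phi_i(L,b)=\Pr\big[i=\arg\min_k\{L_k-b_kr_k\}\big].
$$

Losses are estimated by geometric resampling (Neu and Bartók, 2016). Fresh perturbation vectors are drawn until (2) selects $I_t$ again. If this takes $m_t$ draws, then $\hat\ell_t=m_t\ell_{t,I_t}e_{I_t}$. Given the history and $I_t$, the variable $m_t$ is geometric with mean $1/w_{t,I_t}$ and second moment at most $2/w_{t,I_t}^2$. In particular, $\hat\ell_t$ is unbiased.

### 2.3 Fréchet maximum domain of attraction

Let $G(x)=\Pr_{r\sim\mathcal D}[r>x]$. The distribution $\mathcal D$ is *Fréchet-type with index $\alpha$* if $G(cx)/G(x)\to c^{-\alpha}$ as $x\to\infty$ for every $c>0$. Our analysis uses two inequalities in place of this limit.

**Definition 1.** $\mathfrak P$ is the set of distributions on $[0,\infty)$ with a density $f$ that satisfy the following.

**Assumption 1.** For some $\rho>0$, we have $f(x)\le\rho\,G(x)/(1+x)$ for almost every $x\ge0$.

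**Assumption 2.** For some $p>1$ and $A\ge1$, we have $(1+y)^pG(y)\le A(1+x)^pG(x)$ whenever $0\le x\le y$.

**Proposition 2.** *Let $\mathcal D$ be a Fréchet-type distribution on $[0,\infty)$ with index $\alpha>1$. If its density is eventually decreasing and its hazard function $f/G$ is bounded, then $\mathcal D\in\mathfrak P$.*

These hypotheses are the first two assumptions of Lee et al. (2024), so $\mathfrak D_\alpha\subset\mathfrak P$ for all $\alpha>1$. We do not need their other three assumptions, which concern block maxima and quantiles, the derivative $f'$, and monotonicity of $f/(1-G)$. For example, $\mathfrak P$ contains the tails $(1+x)^{-\alpha}(1+\log(1+x))^{\pm1}$, which their quantile assumption excludes.

Define
$$
a_k=\inf\{x\ge0:G(x)\le1/k\},\qquad \kappa_k=1+a_k,\qquad\kappa=\kappa_K.
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\mathcal D$.

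## 3 Main result

**Algorithm 1.** In each round $t$, do the following.

1. Let the *anchor* $j_t$ be the most played arm so far, with ties broken by index. Put
$$
n_t=\#\{s<t:I_s\ne j_s\},\qquad \beta_t=\frac{\sqrt{K(K+n_t)}}{\kappa}.
$$
2. For every arm, set
$$
\bar b_{t,i}=\begin{cases}\beta_t,&\text{if }t=1\text{ or }j_t\ne j_{t-1},\\ b_{t-1,i}+\beta_t-\beta_{t-1},&\text{otherwise.}\end{cases}
$$
3. Put $x_{t,i}=(\hat L_{t,i}-\hat L_{t,j_t})_+$ and $u_{t,i}=x_{t,i}/\bar b_{t,i}$. The set of *far* arms is $F_t=\{i:u_{t,i}\ge\kappa\}$. Set
$$
b_{t,i}=\begin{cases}\bar b_{t,i}\Big(1+\min\Big\{1,\dfrac1{x_{t,i}^2\,G(u_{t,i})}\Big\}\Big),&\text{if }i\in F_t,\\ \bar b_{t,i},&\text{otherwise.}\end{cases} \tag{3}
$$
4. Play (2) and update $\hat L$ by geometric resampling.

Steps 1–3 take $O(K)$ arithmetic operations and evaluations of $G$. They use no selection probabilities, no optimization, and no knowledge of $T$ or the gaps. The anchor is never far, so by induction
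$$
b_{t,i}\ge\bar b_{t,i}\ge\beta_t=b_{t,j_t}\ge K/\kappa. \tag{4}
$$

The following heuristic explains (3). In a stochastic environment, $x_{t,i}$ is about $\Delta_it$. A polynomially growing scale has relative increments of order $1/t$. Rule (3) then makes $G(u_{t,i})$ of order $1/(\Delta_i^2t)$. This is the optimal exploration rate, whatever the tail is.

**Theorem 3.** *Let $\mathcal D\in\mathfrak P$. In adversarial bandits, Algorithm 1 satisfies*
$$
\mathcal R(T)\lesssim\sqrt{KT}.
$$
*More precisely, for every arm $i^\circ$ and all numbers $\delta_i>0$,*
$$
\mathcal R(T)\lesssim K+\sqrt{K\sum_{i\ne i^\circ}N_i}+\sum_{i\ne i^\circ}\left(\delta_iN_i+\frac{\log\big(1+\delta_i\sqrt{T/K}\big)}{\delta_i}\right). \tag{5}
$$

The arm $i^\circ$ and the numbers $\delta_i$ appear only in the analysis. Choosing them according to the gaps gives the stochastic guarantee for the same policy.

**Theorem 4.** *Let $\mathcal D\in\mathfrak P$. Under (1), Algorithm 1 satisfies*
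$$
\mathcal R(T)\lesssim U+\sqrt{CU},\qquad U=\sum_{i\ne i^*}\frac{\log\big(1+\Delta_i\sqrt{T/K}\big)}{\Delta_i}+\frac K{\Delta_{\min}}.
$$
*In particular, in stochastic bandits with a unique optimal arm,*
$$
\mathcal R(T)\lesssim\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+\frac K{\Delta_{\min}}.
$$

For $T\ge2$ we have $U\lesssim K\log T/\Delta_{\min}$. For each fixed $\alpha$, Theorem 4 is therefore at least as strong in order as the bound of Lee et al. (2026), including its corruption term. If one gap is $1/K$ and the others are 1, the coefficient of $\log T$ improves from $K^2$ to $K$. The additive term $K/\Delta_{\min}$ does not grow with $T$, and it also occurs in the index-2 bound of Lee et al. (2025).

The next theorem shows that shared learning rates cannot give this guarantee.

**Theorem 5.** *Let $\mathcal D\in\mathfrak P$ satisfy $G(x)\asymp(1+x)^{-\alpha}$ for $x\ge0$, where $\alpha>1$ and $\alpha\ne2$. For every sufficiently large $K$, there is a stochastic instance with a unique optimal arm on which FTPL with geometric resampling and any shared, history-dependent learning rate satisfies*
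$$
\liminf_{T\to\infty}\frac{\mathcal R(T)}{\log T}\gtrsim K^{\frac{2|\alpha-2|}{3\alpha}}\sum_{i\ne i^*}\frac1{\Delta_i}.
$$

The learning rate in Theorem 5 need not be monotone and may depend on the instance. The theorem concerns unbiased resampling. We do not claim it for the truncated resampling used by Lee et al. (2026).

## 4 Proof Outline

This section states the lemmas and derives Theorems 3 and 4 from them. The lemmas are proved in Appendices B–D, and Theorem 5 is proved in Appendix E. Throughout, $\mathcal D\in\mathfrak P$.

### 4.1 Regret decomposition

We use the potential method of Abernethy et al. (2015) with $\Phi(L,b)=\mathbb E\min_i\{L_i-b_ir_i\}$. Set $b_0=0$ and $\beta_0=0$. The *stability* and *penalty* terms are
$$
S_t=\langle w_t,\hat\ell_t\rangle-\Phi(\hat L_{t+1},b_t)+\Phi(\hat L_t,b_t),\qquad
P_t=\Phi(\hat L_t,b_{t-1})-\Phi(\hat L_t,b_t).
$$
For $m$ geometric with mean $1/\phi_i(L,b)$, define
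$$
\Gamma_i(L,b)=\phi_i(L,b)\,\mathbb E\int_0^m\big(\phi_i(L,b)-\phi_i(L+se_i,b)\big)\,ds.
$$

**Lemma 6.** *Algorithm 1 satisfies $\mathcal R(T)\le\mathbb E\sum_{t\le T}(S_t+P_t)$ and $\mathbb E_tS_t\le\sum_i\Gamma_i(\hat L_t,b_t)$.*

### 4.2 Stability term

In the next two lemmas, $L\in\mathbb R^K$ and $b\in(0,\infty)^K$ are arbitrary, $j$ is an arm of smallest scale, and $x_i=(L_i-L_j)_+$. We omit the arguments $(L,b)$.

**Lemma 7.** *If $\phi_j\ge1/2$, then $\phi_i\asymp G(x_i/b_i)$ for every $i\ne j$.*

This comparison can fail when the dominant arm has a much larger scale than the others. Step 2 resets the scales so that the anchor always has the smallest one.

**Lemma 8.** *The following hold.*

*(a) $\Gamma_i\le\rho/(b_i+x_i)$ for every $i$.*

*(b) $\sum_i\Gamma_i\lesssim K/(\kappa b_j)$.*

*(c) If $\phi_j\ge1/2$ and $b_j\ge K/\kappa$, then $\Gamma_j\lesssim(1-\phi_j)/b_j$.*

Part (b) extends the rank bounds of Honda et al. (2023) and Lee et al. (2024) to unequal scales, with no monotonicity condition on the density. The two lemmas give the following estimate.

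**Lemma 9.** *Algorithm 1 satisfies*
$$
\mathbb E_tS_t\lesssim(1-w_{t,j_t})\sqrt{\frac K{K+n_t}}+\sum_{i\in F_t}\frac1{x_{t,i}}.
$$

### 4.3 Penalty term

Rule (3) makes the penalty of a far arm match its stability bound.

**Lemma 10.** *Algorithm 1 satisfies*
$$
P_t\lesssim\kappa(\beta_t-\beta_{t-1})+\sum_{i\in F_t}\frac1{x_{t,i}}.
$$

It remains to sum the terms of the far arms. Fix an arm $i^\circ$ and put
$$
M=\#\{t\le T:I_t\ne i^\circ\},\qquad B=\#\{t\le T:w_{t,i^\circ}<1/2\},\qquad W_i=\sum_{t\le T}w_{t,i}.
$$

**Lemma 11.** *On every sample path, $n_{T+1}\le3M+1$. Moreover, for all $\delta_i>0$,*
$$
\sum_{t\le T}\sum_{i\in F_t}\frac1{x_{t,i}}\lesssim\sqrt{K(1+M+B)}+\sum_{i\ne i^\circ}\left(\delta_iW_i+\frac{\log(1+\delta_i\sqrt{T/K})}{\delta_i}\right).
$$

### 4.4 Proof of Theorem 3

Since $1-w_{t,j_t}=\mathbb E_t[n_{t+1}-n_t]$,
$$
\mathbb E\sum_{t\le T}(1-w_{t,j_t})\sqrt{\frac K{K+n_t}}
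=\mathbb E\sum_{k=0}^{n_{T+1}-1}\sqrt{\frac K{K+k}}\le2\,\mathbb E\sqrt{Kn_{T+1}}.
$$
Also, $\kappa\beta_T\le K+\sqrt{Kn_{T+1}}$. Lemmas 6, 9 and 10 therefore give
$$
\mathcal R(T)\lesssim K+\mathbb E\sqrt{Kn_{T+1}}+\mathbb E\sum_{t\le T}\sum_{i\in F_t}\frac1{x_{t,i}}.
$$
We have $\mathbb EW_i=N_i$, $\mathbb EM=\sum_{i\ne i^\circ}N_i$ and $\mathbb EB\le2\,\mathbb EM$. Lemma 11 and Jensen's inequality now prove (5).

Letting every $\delta_i\to0$ gives $\mathcal R(T)\lesssim K+\sqrt{KT}$. This proves the first claim when $T\ge K$. Otherwise, $\mathcal R(T)\le T\le\sqrt{KT}$. ∎

### 4.5 Proof of Theorem 4

Let $C_0\ge1$ be a valid constant in (5), and let $\lambda\in(0,1]$. Take $i^\circ=i^*$ and $\delta_i=\lambda\Delta_i/(4C_0)\le\Delta_i$. By the AM–GM inequality,
$$
C_0\sqrt{K\sum_{i\ne i^*}N_i}\le\frac\lambda4\sum_{i\ne i^*}\Delta_iN_i+\frac{C_0^2K}{\lambda\Delta_{\min}}.
$$
Hence, for some $C_1$ depending only on $\mathcal D$, (5) and (1) give
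$$
\mathcal R(T)\le\frac\lambda2\sum_{i\ne i^*}\Delta_iN_i+\frac{C_1U}\lambda\le\frac\lambda2\big(\mathcal R(T)+C\big)+\frac{C_1U}\lambda.
$$
Thus $\mathcal R(T)\le\lambda C+2C_1U/\lambda$. Choose $\lambda=1$ if $C\le U$, and $\lambda=\sqrt{U/C}$ otherwise. ∎

## 5 Conclusion

With arm-dependent learning rates, FTPL attains the minimax adversarial rate and the optimal order of the logarithmic stochastic term for every tail index above one. For power tails, shared learning rates can do so only at index two. Our results assume nonnegative perturbations, and the stochastic bound assumes a unique optimal arm. We leave open whether these assumptions and the additive term $K/\Delta_{\min}$ can be removed for all indices, and what the best exponent in Theorem 5 is.

## Appendix A. Details on the perturbation class

### A.1 Proof of Proposition 2

A Fréchet-type distribution of index $\alpha$ with an eventually decreasing density satisfies $xf(x)/G(x)\to\alpha$ (Resnick, 2008, Proposition 1.15). Together with the bounded hazard function, this gives Assumption 1.

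Fix $p\in(1,\alpha)$, and choose $x_0\ge0$ such that $(1+x)f(x)/G(x)\ge p$ for $x\ge x_0$. Then $(1+x)^pG(x)$ is nonincreasing on $[x_0,\infty)$. Since $G$ is nonincreasing everywhere, Assumption 2 holds with $A=(1+x_0)^p$. ∎

### A.2 Tail estimates

**Lemma 12.** *For $\mathcal D\in\mathfrak P$, the tail $G$ is positive and the following hold.*

*(i) If $x,y\ge0$, $c\ge1$ and $1+y\le c(1+x)$, then $G(x)\le c^\rho G(y)$.*

*(ii) If $0\le x\le\kappa_k$, then $1/(1+x)\lesssim kG(x)/\kappa_k$. In particular, $K/\kappa\gtrsim1$.*

*(iii) $\sum_{k=1}^K1/\kappa_k\lesssim K/\kappa$, and $G(2^k\kappa)\le A2^{-k}/K$ for $k\ge0$.*

*(iv) $\mathbb E[r\mathbf 1[r\ge x]]\lesssim(1+x)G(x)$ for $x\ge0$, and $\mathbb E\max_{i\le K}r_i\lesssim\kappa$.*

*Proof.* By Assumption 1, $(1+x)^\rho G(x)$ is nondecreasing. This gives positivity and (i).

Since $p>1$, Assumption 2 implies
$$
(1+y)G(y)\le A(1+x)G(x)\qquad(0\le x\le y). \tag{6}
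$$
Continuity gives $G(a_k)=1/k$, so $G(\kappa_k)\ge2^{-\rho}/k$ by (i). Taking $y=\kappa_k$ in (6) proves (ii).

Assumption 2 with $(x,y)=(a_k,a_K)$ gives $1/\kappa_k\le(AK/k)^{1/p}/\kappa$. Summing over $k$ proves the first part of (iii). The second part is (6) with $(x,y)=(a_K,2^k\kappa)$.

Finally, by Assumption 2,
$$
\mathbb E[r\mathbf 1[r\ge x]]=xG(x)+\int_x^\infty G(y)\,dy\le\Big(1+\frac A{p-1}\Big)(1+x)G(x).
$$
Hence $\mathbb E\max_ir_i\le a_K+K\,\mathbb E[r\mathbf 1[r\ge a_K]]\lesssim\kappa$. ∎

## Appendix B. Proof for regret decomposition

*Proof of Lemma 6.* For fixed $T$, the scales are bounded by a deterministic constant. Also $\mathbb Er<\infty$ and $\hat L_t$ is integrable, so all the terms below are integrable. Telescoping gives
$$
\sum_{t\le T}(S_t+P_t)=\sum_{t\le T}\langle w_t,\hat\ell_t\rangle-\Phi(\hat L_{T+1},b_T).
$$
Because the perturbations are nonnegative, $\Phi(\hat L_{T+1},b_T)\le\hat L_{T+1,i}$ for every $i$. Taking expectations and using unbiasedness proves the first claim.

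By Fubini's theorem, $\Phi(L+ze_i,b)-\Phi(L,b)=\int_0^z\phi_i(L+se_i,b)\,ds$. On the event $I_t=i$, we therefore have
$$
S_t=\int_0^{m_t\ell_{t,i}}\big(\phi_i(\hat L_t,b_t)-\phi_i(\hat L_t+se_i,b_t)\big)\,ds.
$$
The integrand is nonnegative and $\ell_{t,i}\le1$, which proves the second claim. ∎

## Appendix C. Regret bound: Stability

Write $Y_i=L_i-b_ir_i$ in this appendix.

### C.1 Proof of Lemma 7

If arm $i$ wins, then $Y_i\le Y_j\le L_j$, so $r_i\ge x_i/b_i$. This gives the upper bound.

For the lower bound, let $E$ be the event that $r_j\le a_4$ and $Y_j<Y_k$ for all $k\notin\{i,j\}$. It is independent of $r_i$, and $\Pr[E]\ge\phi_j-1/4\ge1/4$. If $E$ holds and $r_i>x_i/b_i+a_4$, then
$$
Y_i<L_j-b_ia_4\le L_j-b_jr_j=Y_j,
$$
so arm $i$ wins. By Lemma 12(i),
$$
\phi_i\ge\tfrac14G(x_i/b_i+a_4)\gtrsim G(x_i/b_i).\qquad∎
$$

### C.2 Proof of Lemma 8

Put
$$
\tilde Z_i=\max_{k\ne i}\frac{L_i-Y_k}{b_i},\qquad Z_i=(\tilde Z_i)_+,\qquad\theta_i=\frac{\mathbb E[G(Z_i)/(1+Z_i)]}{\mathbb E\,G(Z_i)}.
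$$
Then $\phi_i(L+se_i,b)=\mathbb E\,G(\tilde Z_i+s/b_i)$, and in particular $\phi_i=\mathbb E\,G(Z_i)$. By Assumption 1, $f\le\rho G(Z_i)/(1+Z_i)$ almost everywhere on $[\tilde Z_i,\infty)$. Hence
$$
\phi_i-\phi_i(L+se_i,b)\le\rho s\phi_i\theta_i/b_i.
$$
Integrating and using $\mathbb Em^2\le2/\phi_i^2$ gives
$$
\Gamma_i\le\rho\theta_i/b_i. \tag{7}
$$

**Part (a).** We have $Z_i\ge x_i/b_i$, so $\theta_i\le1/(1+x_i/b_i)$. Apply (7).

**Part (b).** Divide the arms into the groups $\{i:2^lb_j\le b_i<2^{l+1}b_j\}$ for $l\ge0$. Sort each group by increasing $L_i$. We claim that an arm $i$ of rank $\sigma$ in its group satisfies
$$
\theta_i\lesssim1/\kappa_\sigma. \tag{8}
$$
Given (8), inequality (7) and Lemma 12(iii) bound the contribution of group $l$ by a constant times $2^{-l}K/(\kappa b_j)$. Summing over $l$ proves (b).

The claim is trivial for $\sigma=1$, since $\kappa_1=1$. For $\sigma\ge2$, let $Q$ be the set of the $\sigma-1$ predecessors of $i$ in its group, and let $R=\max_{k\in Q}r_k$. Condition on the perturbations outside $Q$, and write $\mathbb E'$ for the conditional expectation. The quantity
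$$
y=\max\Big\{\max_{k\in Q}\frac{L_i-L_k}{b_i},\ \max_{k\notin Q\cup\{i\}}\frac{L_i-Y_k}{b_i}\Big\}\ge0
$$
is then fixed; an empty maximum is omitted. For $k\in Q$ we have $L_i\ge L_k$ and $b_k/b_i\in[1/2,2]$. Therefore
$$
\max\{y,R/2\}\le Z_i\le y+2R.
$$
It suffices to prove
$$
\mathbb E'\frac{G(Z_i)}{1+Z_i}\lesssim\frac{\mathbb E'G(Z_i)}{\kappa_\sigma}. \tag{9}
$$

If $y\ge\kappa_\sigma$, this is immediate. Suppose $y<\kappa_\sigma$. Since $\Pr[R\le a_\sigma]=(1-1/\sigma)^{\sigma-1}\ge1/e$, Lemma 12(i) gives
$$
\mathbb E'G(Z_i)\ge G(3\kappa_\sigma)/e\gtrsim1/\sigma.
$$
The variable $V=G(R)$ is the minimum of $\sigma-1$ independent uniform variables, so $\mathbb EV=1/\sigma$ and $\mathbb EV^2\le2/\sigma^2$. Moreover, $1/(1+R)\lesssim(1+\sigma V)/\kappa_\sigma$. This follows from Lemma 12(ii) when $R\le\kappa_\sigma$ and is trivial otherwise. Using $Z_i\ge R/2$ and Lemma 12(i), we obtain
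$$
\mathbb E'\frac{G(Z_i)}{1+Z_i}\lesssim\mathbb E\frac V{1+R}\lesssim\frac{\mathbb EV+\sigma\,\mathbb EV^2}{\kappa_\sigma}\le\frac3{\sigma\kappa_\sigma}.
$$
This proves (9).

**Part (c).** We have
$$
\phi_j-\phi_j(L+se_j,b)\le\sum_{i\ne j}\Pr[Y_j\le Y_i\le Y_j+s].
$$
Given $r_j$, the $i$-th event confines $r_i$ to an interval of length $h=s/b_i$. Since $Y_j\le L_j$, every $y\ge0$ in this interval satisfies $x_i/b_i\le y+h$, and hence $1+x_i/b_i\le(1+h)(1+y)$. By Assumption 1 and Lemma 12(i), almost everywhere on the interval,
$$
f(y)\le\rho G(y)\le\rho(1+h)^\rho G(x_i/b_i).
$$
Now $h\le s/b_j$, and $b_j\ge K/\kappa\gtrsim1$. Summing over $i$ and applying Lemma 7 gives
$$
\phi_j-\phi_j(L+se_j,b)\lesssim(1+s)^{\rho+1}\,\frac{1-\phi_j}{b_j}.
$$
A geometric variable $m$ with mean at most 2 satisfies $\mathbb E(1+m)^{\rho+2}\lesssim1$. Integrating over $s\in[0,m]$ proves (c). ∎

### C.3 Proof of Lemma 9

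By (4), Lemmas 7 and 8 apply with $j=j_t$. Put $q=K/(\kappa\beta_t)=\sqrt{K/(K+n_t)}$.

If $w_{t,j}<1/2$, Lemma 8(b) gives $\sum_i\Gamma_i\lesssim q\le2(1-w_{t,j})q$.

Suppose $w_{t,j}\ge1/2$. There are three kinds of arms.

- For the anchor, Lemma 8(c) and $K/\kappa\gtrsim1$ give $\Gamma_j\lesssim(1-w_{t,j})q$.
- For a far arm, Lemma 8(a) gives $\Gamma_i\le\rho/x_{t,i}$.
- Every other arm has $x_{t,i}/b_{t,i}=u_{t,i}<\kappa$. Lemmas 8(a), 12(ii) and 7 give
$$
\Gamma_i\le\frac\rho{\beta_t(1+u_{t,i})}\lesssim q\,G(u_{t,i})\lesssim q\,w_{t,i}.
$$

Sum these bounds and apply Lemma 6. ∎

## Appendix D. Regret bound: Penalty

### D.1 Proof of Lemma 10

Let $r$ be a fresh perturbation vector, and let $I$ minimize $\hat L_{t,i}-b_{t,i}r_i$. Evaluating both minima in $P_t$ at $I$ gives
$$
P_t\le\mathbb E_r[(b_{t,I}-b_{t-1,I})r_I].
$$
In both cases of Step 2, $\bar b_{t,i}-b_{t-1,i}\le\beta_t-\beta_{t-1}$. Also, $I=i$ implies $r_i\ge x_{t,i}/b_{t,i}\ge u_{t,i}/2$. Hence
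$$
P_t\le(\beta_t-\beta_{t-1})\,\mathbb E\max_ir_i+\sum_{i\in F_t}\frac{\bar b_{t,i}}{x_{t,i}^2G(u_{t,i})}\,\mathbb E_r\big[r_i\mathbf 1[r_i\ge u_{t,i}/2]\big].
$$
By Lemma 12(iv), the first expectation is $\lesssim\kappa$. Far arms have $u_{t,i}\ge1$, so by Lemma 12(i) and (iv) the last expectation is $\lesssim u_{t,i}G(u_{t,i})$. The identity $\bar b_{t,i}u_{t,i}=x_{t,i}$ completes the proof. ∎

### D.2 Proof of Lemma 11

A *phase* is a maximal interval of rounds in $[T]$ with the same anchor. Within a phase, $\bar b_{t+1,i}\ge b_{t,i}\ge\bar b_{t,i}$. Put $G_k=G(2^k\kappa)$, so that $G_k\le A2^{-k}/K$ by Lemma 12(iii).

**Step 1: one arm in one phase.** Let $\mathcal T$ be any set of rounds of one phase in which arm $i$ is far. A round has *level* $k$ if $2^k\kappa\le u_{t,i}<2^{k+1}\kappa$. Let $T_k$ count the rounds of level $k$ in $\mathcal T$. We show that
$$
\sum_{t\in\mathcal T}\frac1{x_{t,i}}\le\frac2K+6\sum_{k\ge0}\sqrt{G_kT_k}. \tag{10}
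$$

First consider the rounds in which (3) doubles the scale. At the $n$-th such round, $x_{t,i}\ge\kappa\bar b_{t,i}\ge2^{n-1}K$ by (4). These rounds contribute at most $2/K$.

In any other round of level $k$,
$$
b_{t,i}^2-\bar b_{t,i}^2\ge\frac2{u_{t,i}^2G(u_{t,i})}\ge\frac1{2(2^k\kappa)^2G_k}.
$$
At the $n$-th such round, $b_{t,i}^2$ is thus at least $n$ times the right-hand side. It follows that
$$
x_{t,i}\ge2^k\kappa\,b_{t,i}/2\ge\sqrt{n/(8G_k)}.
$$
Summing the reciprocals over $n\le T_k$ proves (10).

Since $\sum_k\sqrt{G_k}\lesssim K^{-1/2}$, inequality (10) implies
$$
\sum_{t\in\mathcal T}\frac1{x_{t,i}}\lesssim\sqrt{|\mathcal T|/K}. \tag{11}
$$
This also holds trivially for empty $\mathcal T$.

**Step 2: the cost of a phase.** Let a phase $J$ start in round $s$. We claim that $K+n_s\ge s/2$. This is clear for $s=1$.

For $s>1$, let $c_s$ be the largest play count before round $s$. Each play of the current anchor raises the largest count by one, so $n_s\ge s-1-c_s$. The distinct arms $j_s$ and $j_{s-1}$ have been played at least $c_s$ and $c_s-1$ times. Thus $c_s\le s/2$, and the claim follows.

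Every far arm in $J$ therefore has $x_{t,i}\ge\kappa\beta_s\ge\sqrt{Ks/2}$. Combining this with (11) and summing over arms gives
$$
\sum_{t\in J}\sum_{i\in F_t}\frac1{x_{t,i}}\lesssim\frac{\sqrt K\,|J|}{\sqrt{\max\{|J|,s\}}}\lesssim\sum_{t\in J}\sqrt{\frac Kt}. \tag{12}
$$
The last step uses $t\le2\max\{|J|,s\}$ for $t\in J$.

**Step 3: early phases.** If $2M+2\le t\le T$, arm $i^\circ$ has been played more than $M$ times before round $t$, so $j_t=i^\circ$. Hence $n_{T+1}\le(2M+1)+M=3M+1$.

By (12), the phases that end by round $2M+1$ contribute $\lesssim\sqrt{K(1+M)}$ in total. At most one phase remains. Its anchor is $i^\circ$, so $i^\circ$ is never far in it.

**Step 4: the remaining phase.** By (11), its rounds with $w_{t,i^\circ}<1/2$ contribute $\lesssim\sqrt{KB}$ over all arms.

Fix $i\ne i^\circ$, and let $\mathcal T$ consist of the other rounds of the phase in which $i$ is far. In such a round of level $k$, Lemmas 7 and 12(i) give
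$$
w_{t,i}\gtrsim G(x_{t,i}/b_{t,i})\ge G(u_{t,i})\gtrsim G_k.
$$
Thus $\sum_kG_kT_k\lesssim W_i$. By AM–GM and $T_k\le T$,
$$
\sqrt{G_kT_k}\le\delta_iG_kT_k+\min\{1/\delta_i,\sqrt{G_kT}\}.
$$
With $z=\delta_i\sqrt{T/K}$,
$$
\sum_{k\ge0}\min\{1/\delta_i,\sqrt{G_kT}\}\lesssim\frac1{\delta_i}\sum_{k\ge0}\min\{1,z2^{-k/2}\}\lesssim\frac{\log(1+z)}{\delta_i}.
$$
Insert these bounds into (10) and sum over $i\ne i^\circ$. The terms $2/K$ add up to at most 2. ∎

## Appendix E. Regret lower bound for shared learning rates

We first show that a rarely played arm typically has estimated gap of order $\Delta_it$ and selection probability of order $1/(\Delta_i^2t)$. A shared rate cannot produce this for two very different gaps unless $\alpha=2$. The proof uses a Lyapunov function of the estimated gap. Zhan et al. (2026) and Riou and Honda (2026) use such functions to study Tsallis-INF.

### E.1 Typical behavior of one arm

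Consider the constant losses $\ell_{t,1}=1/2$ and $\ell_{t,i}=1/2+\Delta_i$ for $i\ge2$, with $\Delta_i\in(0,1/2]$. Run FTPL with a shared rate $\eta_t$. Suppose that $\mathcal R(T)=O(\log T)$ along a sequence of horizons tending to infinity. In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to that sequence, with the instance fixed. The probabilities $\pi_t=\Pr[w_{t,1}\le1/2]$ then satisfy
$$
\sum_{t\le T+1}\pi_t\le1+\frac{2\mathcal R(T)}{\Delta_{\min}}=O(\log T). \tag{13}
$$

Put $T_0=\lceil\sqrt T\rceil$ and $\Lambda=\sum_{t=T_0}^T1/t\sim\frac12\log T$. Let $\tau$ be an independent random round with $\Pr[\tau=t]=1/(t\Lambda)$ for $T_0\le t\le T$. Define
$$
X_{t,i}=(\hat L_{t,i}-\hat L_{t,1})_+,\qquad\xi_i=\frac{1+X_{\tau,i}}{\Delta_i\tau},\qquad\omega_i=\Delta_i^2\,\tau\,w_{\tau,i}.
$$

**Lemma 13.** *Fix $D\ge1$ and put $\varepsilon=1/(16000\sqrt D)$. Suppose that $\Delta_i\le\varepsilon$ and $\mathbb E\omega_i\le D$ along the sequence. Then, with probability at least $17/20-o(1)$,*
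$$
\xi_i\le20,\qquad\omega_i\le20D,\qquad\xi_i\omega_i\ge\varepsilon. \tag{14}
$$

*Proof.* We drop the index $i$ from $X$, $w$, $\Delta$, $\xi$ and $\omega$. Put
$$
y_t=1+X_t,\qquad d_t=(\hat\ell_{t,1}-X_t)_+,\qquad\zeta_t=\hat\ell_{t,i}-\hat\ell_{t,1}+d_t.
$$
Then $y_{t+1}\le y_t+\zeta_t$ and $\mathbb E_t\zeta_t=\Delta+\mathbb E_td_t$.

We first bound the correction $d_t$. If $w_{t,1}\le1/2$, then $\mathbb E_td_t\le\mathbb E_t\hat\ell_{t,1}=1/2$. Otherwise, memorylessness of the geometric distribution gives $\mathbb E_t[d_t\mid d_t>0]\le1/(2w_{t,1})\le1$. The event $d_t>0$ implies $\hat L_{t+1,i}<\hat L_{t+1,1}$. Because the rate is shared, it then implies $w_{t+1,1}\le1/2$. Therefore $\mathbb Ed_t\le\pi_t+\pi_{t+1}$.

By (13), $\sum_{t\le T}\mathbb Ed_t=O(\log T)$. Hence $\mathbb Ey_t\le\Delta t+O(\log T)$ for $t\le T$, and $\mathbb E\xi\le1+o(1)$. By Markov's inequality, each of the first two bounds in (14) fails with probability at most $1/20+o(1)$.

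For the third bound, put $\psi(z)=(\sqrt{y_t+z}-\sqrt{y_t})^2$. Then
$$
\sqrt{y_t+z}-\sqrt{y_t}=\frac{z-\psi(z)}{2\sqrt{y_t}}.
$$
The function $\psi$ is nonnegative and convex. For $z\ge0$ it is increasing and at least $z^2/(4y_t+2z)$. Given the history and $I_t=i$, the mean of $\zeta_t$ is at least $1/(2w_t)$. Jensen's inequality gives
$$
\mathbb E_t\psi(\zeta_t)\ge w_t\,\psi\Big(\frac1{2w_t}\Big)\ge\frac1{4+16w_ty_t}.
$$
Consequently,
$$
\mathbb E\sqrt{y_{t+1}}-\mathbb E\sqrt{y_t}\le\mathbb E\left[\frac1{2\sqrt{y_t}}\Big(\Delta-\frac1{4+16w_ty_t}\Big)\right]+\frac12\mathbb Ed_t.
$$

Multiply by $t^{-1/2}$ and sum over $T_0\le t\le T$. The left side is at least $-\mathbb E\sqrt{y_{T_0}/T_0}=-O(1)$, and the terms $d_t$ contribute $o(1)$. Dividing by $\Lambda\sqrt\Delta/2$ and using $\xi\omega=\Delta w_\tau y_\tau$, we get
$$
\mathbb E\left[\xi^{-1/2}\Big(\frac1{4\Delta+16\xi\omega}-1\Big)\right]\le o(1).
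$$
On the event $\{\xi\le20,\ \xi\omega<\varepsilon\}$, the integrand is at least $1/(40\varepsilon\sqrt{20})$. It is negative only if $\xi\omega>1/20$, and then it is at least $-\sqrt{20\omega}$. Hence
$$
\Pr[\xi\le20,\ \xi\omega<\varepsilon]\le40\varepsilon\sqrt{20}\,\sqrt{20D}+o(1)=\frac1{20}+o(1).
$$
A union bound completes the proof. ∎

### E.2 Proof of Theorem 5

Take $\Delta_2=1/(K(K-2))$ and $\Delta_k=1/K$ for $k\ge3$, so that $H=2K(K-2)$. Let
$$
D=c_0K^{2|\alpha-2|/(3\alpha)},
$$
where $c_0>0$ is a small constant depending only on $\mathcal D$. The exponent lies in $(0,2/3)$. For large $K$, we therefore have $D\ge1$ and $1/K\le\varepsilon$.

Suppose that $\liminf_T\mathcal R(T)/\log T<DH/4$. Then $\mathcal R(T)\le DH\Lambda/2$ along a sequence of horizons. On the other hand,
$$
\mathcal R(T)\ge\Lambda\sum_{i\ge2}\frac{\mathbb E\omega_i}{\Delta_i}=\frac{\Lambda H}2\Big(\mathbb E\omega_2+\frac1{K-2}\sum_{k\ge3}\mathbb E\omega_k\Big).
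$$
After passing to a subsequence, $\mathbb E\omega_2\le D$ and $\mathbb E\omega_k\le D$ for one fixed $k\ge3$. By (13), $\Pr[w_{\tau,1}\le1/2]=o(1)$. By Lemma 13, for large $T$ there is an event of positive probability on which $w_{\tau,1}>1/2$ and (14) holds for both $i=2$ and $i=k$.

Work on this event, with $i\in\{2,k\}$. Lemma 7 gives
$$
w_{\tau,i}\asymp(1+\eta_\tau X_{\tau,i})^{-\alpha}.
$$
By (14),
$$
w_{\tau,i}\le\frac{20D}{\Delta_i^2T_0}\to0,\qquad1+X_{\tau,i}\ge\frac{\varepsilon\Delta_iT_0}{20D}\to\infty.
$$
For large $T$, both $\eta_\tau X_{\tau,i}$ and $X_{\tau,i}$ are therefore at least 1. It follows that
$$
\eta_\tau^{-\alpha}\asymp w_{\tau,i}(1+X_{\tau,i})^\alpha=\omega_i\xi_i^\alpha\,\Delta_i^{\alpha-2}\,\tau^{\alpha-1}. \tag{15}
$$
Since $\omega_i\xi_i^\alpha=(\xi_i\omega_i)^\alpha\omega_i^{1-\alpha}$, the bounds (14) also give
$$
D^{1-3\alpha/2}\lesssim\omega_i\xi_i^\alpha\lesssim D.
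$$

The left side of (15) is the same for the two arms, and $\Delta_k/\Delta_2=K-2$. Comparing them yields
$$
(K-2)^{|\alpha-2|}\lesssim D^{3\alpha/2}=c_0^{3\alpha/2}K^{|\alpha-2|}.
$$
The hidden constant depends only on $\mathcal D$, so this is false for small enough $c_0$ and all $K\ge4$. Hence $\liminf_T\mathcal R(T)/\log T\ge DH/4$. ∎
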